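\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{mydef}{Definition}
\newtheorem{myexa}{Example}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem*{myprem}{{\em Remarks}}
\newtheorem*{myproo}{{\em Proof}}

\begin{document}

\begin{center}
{\sc Consistency of the Bayes Estimator of a Regression Curve\\ when the Samples are not Nested}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}
\begin{quote}
{\small {\sc Abstract.} The Bayes estimator of a regression curve is strongly consistent, at prior-almost every parameter, when it is computed from the initial segments of an infinite sample. We replace these segments by other nonrandom subsamples of sizes tending to infinity, and ask when consistency still holds for all priors and all identifiable standard Borel models with square-integrable response. If observations arrive one at a time and may be discarded for good, pointwise consistency holds if and only if the number of different samples of each size is bounded. For disjoint samples, it holds if and only if the number of samples with size in $[2^l,2^{l+1})$ is bounded. For the integrated squared error, with bounded response and dominated covariate distributions, the first condition is necessary and sufficient for arbitrary subsamples. For both kinds of error we also find all the weights against which the error probabilities are always summable.}
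\end{quote}

\vspace{2ex}
\begin{itemize}
\item[] \hspace*{-1cm} {\em AMS Subject Class.} (2020): 62F15, 62G08, 62G20, 60F15.
\item[] \hspace*{-1cm} {\em Key words and phrases:} posterior predictive regression curve, Doob's theorem, moving windows, complete convergence, symmetric statistics.
\end{itemize}

\section{Introduction.}

Nogales (2022a) identifies the Bayes estimator of a regression curve under squared error with the regression curve of the posterior predictive distribution. Nogales (2022b) proves that it is strongly consistent at almost every parameter and covariate value, whatever the prior. That proof rests on L\'evy's martingale theorem, so it needs each sample to contain the previous one, and it gives no rate. We ask how far the result can be improved in these two respects without restricting the prior.

Let the estimator be computed from nonrandom subsamples whose sizes tend to infinity, and let $N(n)$ be the number of different subsamples of size $n$. Under the hypotheses of Nogales (2022b), the answers are as follows.
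\begin{itemize}
\item If observations arrive one at a time and discarded ones never return, pointwise strong consistency is guaranteed exactly when $N$ is bounded. For disjoint samples it is guaranteed exactly when the sums of $N$ over dyadic blocks are bounded (Theorem 1).
\item The pointwise error probabilities, given the parameter and the covariate, are almost always summable against $1/n$. No weight $c_n/n$ with $c_n\to\infty$ has this property in every experiment (Theorem 2).
\item If the response is bounded and the covariate distributions are dominated, almost sure convergence of the integrated squared error is guaranteed exactly when $N$ is bounded, for arbitrary subsamples. The optimal weight is then $1$ (Theorem 3).
\end{itemize}
For instance, one may always keep only the most recent one per cent of the data. Yet there are rules that discard a vanishing proportion of the data and, in a suitable experiment, make the Bayes estimator diverge with probability one under its own prior. A kernel estimator computed from the same samples converges. The counterexamples depend on the sampling rule or on the weights.

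For nested samples, the basic result is due to Doob (1949); see Ghosal and van der Vaart (2017) and Miller (2018). Lijoi et al. (2004) and Berti et al. (2013) give versions in stronger metrics, and Xu and Raginsky (2022) give model-dependent bounds for the Bayes risk. For the sample mean, the weights $1$ and $1/n$ are those of Hsu and Robbins (1947) and Spitzer (1956), and non-nested samples are studied by Baum et al. (1971) and Hanson and Russo (1981). We know of no earlier characterization of this kind for Bayes estimators.

The main tool is Lemma 1, which holds for arbitrary symmetric statistics. Its proof adapts the forward and backward martingale decomposition of Lyons and Zheng (1988). The positive half of Theorem 3 combines the information bound of Solomonoff (1978) and Barron (1987) with the restricted predictive distributions of Walker (2004) and Lijoi et al. (2004). The counterexamples use large finite families of alternatives that fit the data by chance, a device familiar from Barron et al. (1999). There the failure occurs at a parameter of prior probability zero. An appendix states the classical inequalities that we use.

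\section{The framework.}

Let $X_1$ be a covariate with values in $(\Omega_1,\mathcal A_1)$ and $X_2$ a real response. Their joint distribution is given by a Markov kernel $\{R_\theta\colon\theta\in\Theta\}$, and $Q$ is a prior on $\Theta$. We call the experiment {\em standard} if it satisfies the hypotheses of Nogales (2022b): $\Omega_1$ is standard Borel, $\Theta$ is a Borel subset of a Polish space, $\theta\mapsto R_\theta$ is one-to-one, and $\int E_\theta(X_2^2)\,dQ(\theta)<\infty$. We write $\mu_\theta$ for the distribution of $X_1$, and $r_\theta(x)$ for a jointly measurable version of $E_\theta(X_2|X_1=x)$.

Under the probability $\Pi$, the parameter $\theta$ has distribution $Q$. Given $\theta$, the observations $Z_i=(X_{1i},X_{2i})$, $i\in\mathbb N=\{1,2,\dots\}$, are independent with distribution $R_\theta$, and $X$ is a further independent covariate with distribution $\mu_\theta$. The words ``almost every $(\theta,x)$'' refer to the distribution of $(\theta,X)$.

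The Bayes estimator $m_n^*(z_1,\dots,z_n;\cdot)$ is the regression curve of the posterior predictive distribution given $z_1,\dots,z_n$. The next statement is contained in Lemma 1 and Theorem 1 of Nogales (2022b). The convergence follows from L\'evy's theorem, since $\theta$ is almost surely a measurable function of $(Z_i)$; see Miller (2018, Theorem 4.1).

\begin{myprop}\rm In a standard experiment, $\Pi$-a.s.,
$$m_n^*(Z_1,\dots,Z_n;X)=E_\Pi\big(r_\theta(X)\,|\,Z_1,\dots,Z_n,X\big)\longrightarrow r_\theta(X).$$
\end{myprop}

By exchangeability we may take $m_n^*$ symmetric in $z_1,\dots,z_n$. For a finite set $S\subset\mathbb N$ put
$$Z_S:=(Z_i)_{i\in S},\qquad m_S(x):=m^*_{|S|}(Z_S;x),\qquad L_S:=\int(m_S-r_\theta)^2\,d\mu_\theta .$$
Then $m_S(X)=E_\Pi(r_\theta(X)|Z_S,X)$. The two error probabilities of interest are
\begin{gather*}
q_n(\theta,x;\varepsilon):=R_\theta^n\big(|m_n^*(\,\cdot\,;x)-r_\theta(x)|>\varepsilon\big),\qquad
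\bar q_n(\theta;\varepsilon):=R_\theta^n\big(L_{\{1,\dots,n\}}>\varepsilon\big).
\end{gather*}

\begin{mydef}\rm 1) A {\em scheme} is a nonrandom sequence $(S_t)_{t\ge1}$ of finite subsets of $\mathbb N$ with $|S_t|\to\infty$. For $n\ge1$, $N(n)$ is the number of different sets of size $n$ in the sequence. This number is finite.

2) A scheme is {\em online} if $S_t\subset S_{t-1}\cup\{t\}$ for all $t$, where $S_0:=\emptyset$. It is {\em disjoint} if the sets $S_t$ are pairwise disjoint.

3) Let $\Delta_l:=\{2^l,\dots,2^{l+1}-1\}$ for $l\ge0$. A sequence $(w_n)$ of nonnegative real numbers is {\em dyadically bounded} if $\sup_l\sum_{n\in\Delta_l}w_n<\infty$.
\end{mydef}

Proposition 1 concerns the online scheme $S_t=\{1,\dots,t\}$, for which $N\equiv1$.

\section{Pointwise consistency of the Bayes estimator.}

The positive results come from a comparison between a scheme and the nested samples.

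\begin{mylemma}\rm Let $Z_1,Z_2,\dots$ be i.i.d. with values in a measurable space $\mathcal Z$. For $n\ge1$, let $A_n\subset\mathcal Z^n$ be measurable and invariant under permutations of the coordinates, and let $A_0:=\emptyset$. Put
$$p:=P\big((Z_1,\dots,Z_n)\in A_n\hbox{ for some }n\big).$$

(i) If $(S_t)$ is an online scheme with $N(n)\le K$ for all $n$, then
$$P\big(Z_{S_t}\in A_{|S_t|}\hbox{ for some }t\big)\le72\,Kp.$$

(ii) We have
$$(1-p)^2\sum_{l\ge0}\max_{n\in\Delta_l}P\big((Z_1,\dots,Z_n)\in A_n\big)\le8p.$$
\end{mylemma}

\begin{myproo}\rm For $n\ge0$ and $z\in\mathcal Z^n$ define
$$u_n(z):=P\big((z,Z_{n+1},\dots,Z_m)\in A_m\hbox{ for some }m\ge n\big).$$
This function is symmetric, takes values in $[0,1]$ and equals $1$ on $A_n$. Write $u(S):=u_{|S|}(Z_S)$, so that $u(\emptyset)=p$.

Let $S\subset T$ and $\tilde u:=E(u(T)|Z_S)$. By symmetry we may list the indices of $S$ first. Then $\tilde u$ is the probability, starting from $Z_S$, of entering some $A_m$ with $m\ge|T|$. Hence $\tilde u\le u(S)$.

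The function $\psi(v):=2v-v^2$ is increasing on $[0,1]$. Put $\alpha_n:=Eu(S)$ and $\gamma_n:=E\psi(u(S))$ for $|S|=n$. Since $\tilde u$ and $u(T)$ have the same mean,
\begin{equation}\label{energy}
\begin{split}
E\big(u(S)-\tilde u\big)&=\alpha_{|S|}-\alpha_{|T|},\\
E\big(u(T)-\tilde u\big)^2&=E\psi(\tilde u)-E\psi(u(T))\le\gamma_{|S|}-\gamma_{|T|}.
\end{split}
\end{equation}
Both sequences are therefore nonincreasing, with $0\le\alpha_n\le p$ and $0\le\gamma_n\le2p$.

(i) Pass from $S_{t-1}$ to $S_t$ by removing the elements of $S_{t-1}\setminus S_t$ one by one, and then adding $t$ if $t\in S_t$. This gives a path $\emptyset=T_0,T_1,\dots$ through all the sets $S_t$. An index that is added has not appeared before, and an index that is removed does not appear again.

Each addition ends at a set $S_t$ whose largest element is $t$, and these sets are all different. So at most $K$ steps go from size $n$ to size $n+1$. As the path starts at size $0$, at most $K$ steps go from $n+1$ to $n$.

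Let $B_j$ be the larger and $C_j$ the smaller of $T_{j-1}$ and $T_j$, and put
$$d_j:=u(B_j)-E(u(B_j)|Z_{C_j}),\qquad e_j:=u(C_j)-E(u(B_j)|Z_{C_j})\ge0.$$
The increment $u(T_j)-u(T_{j-1})$ equals $d_j-e_j$ for an addition and $e_j-d_j$ for a removal. Fix $J$ and, for $0\le s\le J$, define
$$F_s:=\sum_{\substack{j\le s\\ \rm additions}}d_j,\qquad
G_s:=\sum_{\substack{s<j\le J\\ \rm removals}}d_j,\qquad
D:=\sum_{\substack{j\le J\\ \rm removals}}e_j.$$
Then
\begin{equation}\label{decomp}
u(T_s)\le p+D+F_s+G_s-G_0 .
\end{equation}

Because added indices are new, $(F_s)$ is a martingale for the $\sigma$-fields $\sigma(Z_i\colon i\in T_0\cup\dots\cup T_s)$. Next, $G_s$ is measurable for $\mathcal G_s:=\sigma(Z_i\colon i\in T_s\cup\dots\cup T_J)$. If step $s$ is a removal, the removed index is not in $T_s\cup\dots\cup T_J$, so $E(d_s|\mathcal G_s)=0$. Thus $G_J,G_{J-1},\dots,G_0$ is also a martingale. By (\ref{energy}) and the count of the steps,
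$$EF_J^2\le2Kp,\qquad EG_0^2\le2Kp,\qquad ED\le Kp.$$

If $u(T_s)=1$ for some $s\le J$, then by (\ref{decomp}) one of $\max_s|F_s|$, $\max_s|G_s|$ and $p+D$ is at least $1/4$. By the inequalities of Doob and Markov, this has probability at most
$$32Kp+32Kp+4(K+1)p\le72Kp.$$
Letting $J\to\infty$ proves (i).

(ii) Let $T=\{1,\dots,n\}$, and let $S,S'\subset T$ be disjoint sets of size $\lfloor n/2\rfloor$. The centered functions of $Z_S$ are orthogonal to those of $Z_{S'}$, and the projections of $u(T)$ on these two spaces have the same norm. Hence ${\rm Var}\,E(u(T)|Z_S)\le\frac12{\rm Var}\,u(T)$. Since $Eu(T)\le p$, (\ref{energy}) gives
$$(1-p)^2P(Z_T\in A_n)\le{\rm Var}\,u(T)\le2(\gamma_{\lfloor n/2\rfloor}-\gamma_n).$$
For $n\in\Delta_l$ the right side is at most $2(\gamma_{\lfloor2^{l-1}\rfloor}-\gamma_{2^{l+1}})$. These bounds add up to at most $2(\gamma_0+\gamma_1)\le8p$. $\Box$
\end{myproo}

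Consider a standard experiment. By Proposition 1 and Fubini's theorem, for almost every $(\theta,x)$ we have $m_n^*(Z_1,\dots,Z_n;x)\to r_\theta(x)$, $R_\theta^{\mathbb N}$-a.s. Fix such a pair and $\varepsilon>0$. Apply Lemma 1 under $R_\theta^{\mathbb N}$, with
$$A_n:=\{z\colon|m_n^*(z;x)-r_\theta(x)|>\varepsilon\}\quad\hbox{for }n\ge n_0$$
and $A_n:=\emptyset$ for $n<n_0$. Then $p\to0$ as $n_0\to\infty$. Part (i) therefore shows that, for every online scheme with $N$ bounded,
\begin{equation}\label{cons}
\lim_tm_{S_t}(X)=r_\theta(X),\quad\Pi\hbox{-a.s.}
\end{equation}
Part (ii), with $n_0$ so large that $p<1$, shows that for almost every $(\theta,x)$ and all $\varepsilon>0$,
\begin{equation}\label{rate}
\sum_{l\ge0}\max_{n\in\Delta_l}q_n(\theta,x;\varepsilon)<\infty.
\end{equation}
If $N$ is dyadically bounded, (\ref{rate}) gives $\sum_nN(n)q_n(\theta,x;\varepsilon)<\infty$. By the Borel--Cantelli lemma, (\ref{cons}) then holds whether or not the scheme is online.

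We turn to the lower bounds. Let $a\ge2$ be an integer and $\pi,\beta\in(0,1)$. A family $\mathcal F$ of $a^3$ finite subsets of $\mathbb N$ will be called {\em $(a,\pi,\beta)$-separated} if
$$\frac\beta2\le\pi^{|S|}\le\beta\quad\hbox{and}\quad\pi^{|S'\setminus S|}\le\frac1{2a^3}\qquad\hbox{for all }S\ne S'\hbox{ in }\mathcal F.$$
In an array $(b_{ij})$ of zeros and ones, we say that column $j$ {\em fits} $S$ if $b_{ij}=1$ for all $i\in S$.

\begin{mylemma}\rm (i) Let $\mathcal F$ be $(a,\pi,\beta)$-separated and $M:=\lceil1/(a^2\beta)\rceil$. Then $M\beta\le2a^{-2}$. In an array of independent Bernoulli$(\pi)$ variables with $M$ columns, the probability that no column fits any member of $\mathcal F$ is at most $e^{-a/4}$.

(ii) Any $a^3$ different sets of the same size $n$ form an $(a,\pi,\beta)$-separated family, with $\pi=1/(2a^3)$ and $\beta=\pi^n$.

(iii) Suppose that $(w_n)$ is nonnegative and not dyadically bounded. Given $a$, there are $\pi$, $\beta$ and a finite interval $I\subset\mathbb N$, with $\min I$ as large as we wish, such that $\sum_{n\in I}w_n\ge a^3$ and any $a^3$ pairwise disjoint sets with sizes in $I$ form an $(a,\pi,\beta)$-separated family.
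\end{mylemma}

\begin{myproo}\rm (i) We have $\beta\le2\pi^{|S'|}\le2\pi^{|S'\setminus S|}\le a^{-3}$, so $a^{-2}\le M\beta\le2a^{-2}$. A given column fits exactly one member of $\mathcal F$ with probability at least
$$\sum_{S\in\mathcal F}\pi^{|S|}\Big(1-\sum_{S'\ne S}\pi^{|S'\setminus S|}\Big)\ge\frac{a^3\beta}4.$$
The columns are independent, and $\exp(-Ma^3\beta/4)\le e^{-a/4}$.

(ii) Different sets of the same size satisfy $|S'\setminus S|\ge1$.

(iii) Let $\tau:=1/(2a^3)$ and $v:=\lceil\log_2(1/\tau)\rceil$. There are arbitrarily large $l$ with $\sum_{n\in\Delta_l}w_n\ge va^3$. For such an $l$, define $\pi$ by $\pi^{2^l}=\tau$. Then $\tau^2<\pi^n\le\tau$ for $n\in\Delta_l$, so $\Delta_l$ is covered by the $v$ intervals
$$\{n\in\Delta_l\colon2^{-i-1}\tau<\pi^n\le2^{-i}\tau\},\qquad0\le i<v.$$
One of them has weight at least $a^3$. Take it as $I$, with $\beta=2^{-i}\tau$. For disjoint sets with sizes in $I$ we have $\pi^{|S'\setminus S|}=\pi^{|S'|}\le\tau$. $\Box$
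\end{myproo}

Given $\eta\in(0,1/2)$, fix an integer $a_1\ge2/\eta$ and put $a_{k+1}:=a_k^5$. Then
\begin{equation}\label{ak}
\sum_{k\ge1}\frac1{a_k}\le\eta,\qquad\sum_{l>k}\frac1{a_l}\le\frac2{a_k^5}.
\end{equation}
We call an experiment {\em uniform} if it is standard, $0\le X_2\le1$, and $X_1$ is uniform on $[0,1)$ under every $\theta$.

\begin{myprop}\rm Let $\pi_k,\beta_k\in(0,1)$ for $k\ge1$. There is a uniform experiment with the following property. Whenever $\mathcal F_k$ is an $(a_k,\pi_k,\beta_k)$-separated family for each $k$, then $\Pi$-a.s., for all large $k$, some $S\in\mathcal F_k$ satisfies
$$\big|m_S(X)-(k\bmod2)\big|\le\eta+3/a_k.$$
\end{myprop}

\begin{myproo}\rm {\em The experiment.} Let $M_k:=\lceil1/(a_k^2\beta_k)\rceil$ and $\nu_k:=\log(\beta_k/2)/\log\pi_k$. Members of an $(a_k,\pi_k,\beta_k)$-separated family have size at most $\nu_k$. Divide $[0,1)$ into $H_k\ge a_k^4\nu_k$ intervals of equal length, called the cells of level $k$. Let $c_k(x)$ be the cell of level $k$ containing $x$.

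The parameter has a coordinate $\theta_{k,c}\in\{0,1,\dots,M_k\}$ for each $k$ and each cell $c$ of level $k$. Thus $\Theta$ is a countable product of finite sets. Under $Q$ the coordinates are independent, with
$$Q(\theta_{k,c}=0)=1-\frac1{a_k},\qquad Q(\theta_{k,c}=j)=\frac1{a_kM_k},\quad1\le j\le M_k.$$
Let $\kappa(\theta,x)$ be the largest $k$ with $\theta_{k,c_k(x)}\ne0$, and let it be $0$ if no largest such $k$ exists. Put $s_\theta(x):=\kappa(\theta,x)\bmod2$.

To generate one observation under $\theta$, draw $X_1$ uniformly. Independently, draw independent bits $b(k,c,j)$ for all $k$, $c$ and $1\le j\le M_k$. The bit $b(k,c,j)$ equals $1$ if $j=\theta_{k,c}$, and is Bernoulli$(\pi_k)$ otherwise. List the bits in a fixed order as $b^{(1)},b^{(2)},\dots$, and set
$$V:=\sum_{l\ge1}2\cdot3^{-l}\,b^{(l)}\in[0,1],\qquad X_2:=(1-\eta)s_\theta(X_1)+\eta V.$$
Since $\eta<1/2$, observing $X_2$ is the same as observing $s_\theta(X_1)$ and all the bits. The distribution of the bits determines $\theta$, so the experiment is uniform. From $r_\theta=(1-\eta)s_\theta+\eta E_\theta(V)$ we get
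\begin{equation}\label{close}
\big|m_S(X)-\Pi(s_\theta(X)=1\,|\,Z_S,X)\big|\le\eta.
\end{equation}

{\em The posterior distribution.} Write $b_i(k,c,j)$ for the bits of $Z_i$, and fix $S$, $k$ and $c$. The covariates are independent of the parameter and the bits. Moreover, the pair formed by $\theta_{k,c}$ and the array $(b_i(k,c,j))_{i,j}$ is independent of all other coordinates and bits.

Suppose that no $X_{1i}$ with $i\in S$ lies in $c$. Then the values $s_\theta(X_{1i})$, $i\in S$, do not involve $\theta_{k,c}$. On this event, therefore, the conditional distribution of $\theta_{k,c}$ given $(Z_S,X)$ is its conditional distribution given the rows $i\in S$ of that array. Bayes' formula yields
\begin{equation}\label{odds}
\frac{\Pi(\theta_{k,c}\ne0\,|\,Z_S,X)}{\Pi(\theta_{k,c}=0\,|\,Z_S,X)}
=\frac{\#\{j\colon\hbox{column $j$ of the array fits }S\}}{(a_k-1)\,M_k\,\pi_k^{|S|}}.
\end{equation}

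{\em The oscillation.} Let $D_k:=\{\theta_{k,c_k(X)}\ne0\}$, so that $\Pi(D_k)=1/a_k$. Consider three events.
\begin{itemize}
\item[(a)] No $X_{1i}$ with $i\in\bigcup\mathcal F_k$ lies in $c_k(X)$. This fails with probability at most $a_k^3\nu_k/H_k\le1/a_k$.
\item[(b)] Some column of $(b_i(k,c_k(X),j))_{i,j}$ fits some $S\in\mathcal F_k$. Given $(\theta,X)$, this is certain on $D_k$. Outside $D_k$ it fails with probability at most $e^{-a_k/4}$, by Lemma 2 (i).
\item[(c)] $\Pi(\bigcup_{l>k}D_l\,|\,Z_S,X)\le1/a_k$ for every $S\in\mathcal F_k$. By Markov's inequality and (\ref{ak}), this fails with probability at most $a_k^3\cdot a_k\cdot2a_k^{-5}=2/a_k$.
\end{itemize}
Almost surely, all three hold for all large $k$. For the set $S$ given by (b) and for $c=c_k(X)$, the odds (\ref{odds}) are then at least $1/(a_kM_k\beta_k)\ge a_k/2$. Hence $\Pi(D_k|Z_S,X)\ge1-2/a_k$, and by (c),
$$\Pi\big(\kappa(\theta,X)=k\,|\,Z_S,X\big)\ge1-3/a_k.$$
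The conclusion follows from (\ref{close}). $\Box$
\end{myproo}

If a scheme has $N$ unbounded, Lemma 2 (ii) provides separated families $\mathcal F_k$ made of sets of the scheme, all of size at least $k$. If a scheme is disjoint and $N$ is not dyadically bounded, Lemma 2 (iii) with $w=N$ does the same. Proposition 2 and (\ref{cons}) now give the first theorem.

\begin{mytheo}\rm Let $(S_t)$ be a scheme, and consider the property
\begin{center}
(P)\quad in every standard experiment, $\lim_tm_{S_t}(X)=r_\theta(X)$, $\Pi$-a.s.
\end{center}

(i) An online scheme has property (P) if and only if $N$ is bounded.

(ii) A disjoint scheme has property (P) if and only if $N$ is dyadically bounded.

(iii) If an online or disjoint scheme does not have property (P), then for every $\eta\in(0,1/2)$ there is a uniform experiment in which
$$\liminf_tm_{S_t}(X)\le\eta\quad\hbox{and}\quad\limsup_tm_{S_t}(X)\ge1-\eta,\qquad\Pi\hbox{-a.s.}$$
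\end{mytheo}

The same experiment shows that (\ref{rate}) is sharp. Suppose that $(w_n)$ is nonnegative and not dyadically bounded. Let $0<\varepsilon<1/2$ and $0<\eta<1/2-\varepsilon$. Lemma 2 (iii) gives numbers $\pi_k,\beta_k$ and pairwise disjoint intervals $I_k$ with $W_k:=\sum_{n\in I_k}w_n\ge a_k^3$. Take the experiment of Proposition 2.

Choose any sizes $n_{k,i}\in I_k$, $1\le i\le a_k^3$, and disjoint sets of these sizes. Since $1-2\eta>2\varepsilon$, almost surely $|m_S(X)-r_\theta(X)|>\varepsilon$ for infinitely many of these sets. By the Borel--Cantelli lemma,
$$\sum_k\sum_{i\le a_k^3}q_{n_{k,i}}(\theta,x;\varepsilon)=\infty\quad\hbox{for almost every }(\theta,x).$$
The experiment does not depend on the sizes chosen. We may therefore draw them independently, giving $n_{k,i}$ the distribution $(w_n/W_k)_{n\in I_k}$. By Fubini's theorem, for almost every $(\theta,x)$ the last series diverges for almost every draw, so its mean is infinite. That mean is
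$$\sum_k\frac{a_k^3}{W_k}\sum_{n\in I_k}w_nq_n(\theta,x;\varepsilon)\le\sum_nw_nq_n(\theta,x;\varepsilon).$$
Together with (\ref{rate}), this proves the second theorem.

\begin{mytheo}\rm Let $(w_n)$ be a sequence of nonnegative real numbers.

(i) If $(w_n)$ is dyadically bounded, for instance if $w_n=1/n$, then in every standard experiment
$$\sum_nw_nq_n(\theta,x;\varepsilon)<\infty\quad\hbox{for almost every $(\theta,x)$ and all }\varepsilon>0.$$

(ii) Otherwise, for every $\varepsilon\in(0,1/2)$ there is a uniform experiment in which the series diverges for almost every $(\theta,x)$.
\end{mytheo}

\section{Consistency for the integrated squared error.}

Call a standard experiment {\em bounded and dominated} if $|X_2|$ is bounded by a constant and all the $\mu_\theta$ have densities $f_\theta$ with respect to one $\sigma$-finite measure $\lambda$. Uniform experiments are of this kind. In this class the integrated error has a better rate than the pointwise error.

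To see this, rescale so that $0\le X_2\le1$, and take $m_n^*$ with values in $[0,1]$. Put $h_\theta:=(f_\theta,r_\theta f_\theta)$. This is a measurable map into the separable space $L^1(\lambda)\times L^1(\lambda)$, which we norm by the sum of the two norms. Let $h_n=(f_n,g_n)$ be its posterior mean given $Z_1,\dots,Z_n$. Then $g_n=m_n^*f_n$, so $\Pi$-a.s.
\begin{equation}\label{loss}
\begin{split}
L_{\{1,\dots,n\}}&\le\int|m_n^*-r_\theta|f_\theta\,d\lambda\\
&=\int\big|m_n^*(f_\theta-f_n)+g_n-r_\theta f_\theta\big|\,d\lambda\le\|h_n-h_\theta\|.
\end{split}
\end{equation}

Given $\varepsilon>0$, partition $\Theta$ into countably many measurable sets on each of which the values of $h_\theta$ have diameter at most $\varepsilon/2$. Let $B$ be one of them with $Q(B)>0$, and let $\Pi^B:=\Pi(\,\cdot\,|\theta\in B)$. Write $\rho_n$ for the posterior predictive distribution. Write $\rho_n^B$ and $h_n^B$ for the analogues of $\rho_n$ and $h_n$ under the prior $Q(\,\cdot\,|B)$. Then, $\Pi^B$-a.s.,
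$$\|h_n^B-h_\theta\|\le\varepsilon/2,\qquad\|h_n-h_n^B\|\le2\|\rho_n-\rho_n^B\|_{\rm var}.$$
The first bound follows from convexity. The second holds because $f_n\,d\lambda$ and $g_n\,d\lambda$ are the first marginals of $d\rho_n$ and $x_2\,d\rho_n$, and likewise for $\rho_n^B$.

By (\ref{loss}), a loss greater than $\varepsilon$ thus forces $\|\rho_n-\rho_n^B\|_{\rm var}>\varepsilon/4$. Since $\Pi^B\le\Pi/Q(B)$, Pinsker's inequality and the chain rule give
\begin{equation}\label{complete}
\frac1{Q(B)}\int_B\sum_n\bar q_n(\theta;\varepsilon)\,dQ(\theta)\le\frac{32}{\varepsilon^2}\sum_nE_{\Pi^B}{\rm KL}(\rho_n^B,\rho_n)\le\frac{32}{\varepsilon^2}\log\frac1{Q(B)}.
\end{equation}
Hence $\sum_n\bar q_n(\theta;\varepsilon)<\infty$ for $Q$-almost every $\theta$. The matching lower bound comes from a problem of variable selection.

\begin{myprop}\rm Let $(w_n)$ be nonnegative and unbounded, and let $\eta$ and $(a_k)$ be as in (\ref{ak}). There are integers $n_1<n_2<\cdots$ with $w_{n_k}\ge a_k^3$, and a bounded and dominated experiment with a parameter value $0$ of prior mass at least $1-\eta$, with the following property. If $\mathcal F_k$ consists of $a_k^3$ different sets of size $n_k$, then
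$$\liminf_k\max_{S\in\mathcal F_k}L_S\ge\frac1{12},\quad R_0^{\mathbb N}\hbox{-a.s.}$$
The parameter space is countable and $\mu_\theta$ does not depend on $\theta$.
\end{myprop}

\begin{myproo}\rm Put $\pi_k:=1/(2a_k^3)$. Recursively, choose $n_k>n_{k-1}$, starting from $n_0=0$, with
$$w_{n_k}\ge a_k^3,\qquad2^{n_k}\ge a_k^4\sum_{l<k}M_l,$$
and then set $\beta_k:=\pi_k^{n_k}$ and $M_k:=\lceil1/(a_k^2\beta_k)\rceil$. Let
$$\Theta:=\{0\}\cup\{(k,j)\colon k\ge1,\ 1\le j\le M_k\}.$$
The prior gives mass $1/(a_kM_k)$ to $(k,j)$ and the rest, at least $1-\eta$, to $0$.

The covariate is a family $(\xi_{k,j})$ of independent uniform variables on $[0,1)$. Under $\theta=0$, $X_2$ is uniform on $[0,1)$ and independent of the covariate, so $r_0=1/2$. Under $\theta=(k,j)$, $X_2$ is conditionally uniform on the interval of the form $[v\pi_k,(v+1)\pi_k)$, $v$ an integer, that contains $\xi_{k,j}$. Thus $|r_{(k,j)}-\xi_{k,j}|\le\pi_k$. The regression curves are all different, so the experiment is standard.

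Let $b(k,j)$ be the indicator that $X_2$ falls in that interval. Then $dR_{(k,j)}/dR_0=b(k,j)/\pi_k$. Under $R_0$ the indicators are independent and $b(k,j)$ is Bernoulli$(\pi_k)$, as one sees by conditioning on $X_2$. Say that $(k,j)$ fits $S$ if $b(k,j)=1$ for every observation in $S$. The posterior distribution given $Z_S$ is proportional to the weights
$$U_S(0):=Q(\{0\}),\qquad U_S(k,j):=\frac{1_{\{(k,j)\ {\rm fits}\ S\}}}{a_kM_k\pi_k^{|S|}}.$$
Under $R_0^{\mathbb N}$, consider four events.
\begin{itemize}
\item[(a)] Some $(k,j)$ fits some $S\in\mathcal F_k$. By Lemma 2, this fails with probability at most $e^{-a_k/4}$.
\item[(b)] No $S\in\mathcal F_k$ is fitted by two different parameters $(k,j)$ and $(k,j')$. This fails with probability at most $a_k^3(M_k\beta_k)^2\le4/a_k$.
\item[(c)] No $(l,j)$ with $l<k$ fits a member of $\mathcal F_k$. This fails with probability at most $a_k^32^{-n_k}\sum_{l<k}M_l\le1/a_k$.
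\item[(d)] $\sum_{l>k}\sum_jU_S(l,j)\le1$ for every $S\in\mathcal F_k$. The sum has mean $\sum_{l>k}1/a_l$, so this fails with probability at most $2/a_k^2$.
\end{itemize}
Almost surely, all four hold for all large $k$. For $j$ and $S$ as in (a), we then have $U_S(k,j)\ge a_k/2$, while all the other weights add up to at most $2$. So $(k,j)$ has posterior probability at least $1-4/a_k$.

As $\mu_\theta$ does not depend on $\theta$, $m_S$ is the posterior mean of $r_\theta$. Hence $|m_S-\xi_{k,j}|\le4/a_k+\pi_k$. Along these sets, $L_S$ tends to $\int_0^1(\xi-\frac12)^2\,d\xi=\frac1{12}$. $\Box$
\end{myproo}

With $w=N$, the families in Proposition 3 can be taken from the scheme. For a general unbounded $w$, the proposition and the Borel--Cantelli lemma give $\sum_ka_k^3\,\bar q_{n_k}(0;\varepsilon)=\infty$ for $0<\varepsilon<1/12$. In the other direction, (\ref{complete}) and the same lemma apply to any scheme with $N$ bounded. This establishes the last theorem.

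\begin{mytheo}\rm Let $(S_t)$ be any scheme, and let $(w_n)$ be a sequence of nonnegative real numbers.

(i) We have $\lim_tL_{S_t}=0$, $\Pi$-a.s., in every bounded and dominated experiment if and only if $N$ is bounded. If $N$ is unbounded and $\eta\in(0,1/2)$, there is such an experiment with
$$\Pi\big(\limsup_tL_{S_t}\ge1/12\big)\ge1-\eta.$$

(ii) We have $\sum_nw_n\bar q_n(\theta;\varepsilon)<\infty$, for $Q$-almost every $\theta$ and all $\varepsilon>0$, in every bounded and dominated experiment if and only if $(w_n)$ is bounded.
\end{mytheo}

\begin{myprem}\rm 1) Lemma 1 uses only independence and symmetry. Any permutation invariant estimator that is strongly consistent at a given distribution remains so, at that distribution, along every online scheme with $N$ bounded. Theorem 1 shows that Bayes estimators under their own priors admit no larger class of online schemes.

2) For a scheme that is neither online nor disjoint, Section 3 shows that boundedness of $N$ is necessary for (P) and that dyadic boundedness is sufficient. We do not have an exact criterion for (P) in that generality.
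\end{myprem}

\section{Examples.}

\begin{myexa}\rm (Moving windows.) Let $S_t=\{t-n_t+1,\dots,t\}$, where $n_1=1$, $n_{t+1}-n_t\in\{0,1\}$ and $n_t\to\infty$. This scheme is online, and $N(n)$ is the number of times $t$ with $n_t=n$. By Theorem 1, the windows $n_t=\lceil ct\rceil$ have property (P) for every $c\in(0,1]$. Since $t\le n_t\sup_nN(n)$, no such scheme with $\liminf_tn_t/t=0$ has it.

A positive proportion of the data is not sufficient, however. Suppose that nothing is discarded except during certain runs of consecutive times, in which each new observation displaces the oldest one. If the $k$th run has length $k$, then $N$ is unbounded and (P) fails. By spacing the runs, the number $t-n_t$ of discarded observations can be made to grow as slowly as we wish. In particular, these windows can contain at every time the windows of length $\lceil t/100\rceil$, which have property (P).
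\end{myexa}

\begin{myexa}\rm (Independent samples.) Draw a fresh sample at each stage, keeping the same parameter. Samples of sizes $2^t$ have property (P), and samples of sizes $t^d$ do not, for any integer $d\ge1$. For the latter, Theorem 1 (iii) and Theorem 3 (i) apply to one and the same uniform experiment. With probability one, the estimated curves converge to $r_\theta$ in $L^2[0,1)$ and diverge at almost every point.
\end{myexa}

\begin{myexa}\rm (Comparison with a kernel estimator.) In a uniform experiment let
$$\hat m_S(x):=\frac1{2\delta|S|}\sum_{i\in S}X_{2i}\,1_{\{|X_{1i}-x|\le\delta\}},\qquad\delta:=|S|^{-1/4}.$$
For every $\theta$, Lebesgue's differentiation theorem gives $E_\theta\hat m_S(x)\to r_\theta(x)$ as $|S|\to\infty$, for almost every $x$. By Hoeffding's inequality,
$$R_\theta^{\mathbb N}\big(|\hat m_S(x)-E_\theta\hat m_S(x)|>\varepsilon\big)\le2\exp\big(-8\varepsilon^2|S|^{1/2}\big).$$
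So $\hat m_{S_t}(X)\to r_\theta(X)$ almost surely, under every $\theta$, whenever $|S_t|/\log^2t\to\infty$. This covers the windows of length $\lceil\sqrt t\,\rceil$, the windows with widely spaced runs in Example 1, and the samples of sizes $t^d$ in Example 2. For each of these schemes there is thus an experiment in which the kernel estimator is strongly consistent at every parameter, while the Bayes estimator diverges with probability one.
\end{myexa}

\section{Appendix.}

Three classical results were used above.

1) (Doob's inequality.) A square-integrable martingale $Y_0,\dots,Y_J$ satisfies $P(\max_s|Y_s|\ge c)\le c^{-2}EY_J^2$ for all $c>0$.

2) (Pinsker's inequality and the chain rule.) Let $\|\rho'-\rho\|_{\rm var}$ be the total mass of $|\rho'-\rho|$. Let ${\rm KL}(\rho',\rho):=\int\log(d\rho'/d\rho)\,d\rho'$ if $\rho'\ll\rho$, and $\infty$ otherwise. For probability measures, $\|\rho'-\rho\|_{\rm var}^2\le2\,{\rm KL}(\rho',\rho)$. Let $P'$ and $P$ be distributions of $(Z_1,\dots,Z_J)$ on a product of standard Borel spaces, and let $\rho_n'$ and $\rho_n$ be the conditional distributions of $Z_{n+1}$ given $Z_1,\dots,Z_n$. Then
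$${\rm KL}(P',P)=\sum_{n=0}^{J-1}E_{P'}{\rm KL}(\rho_n',\rho_n).$$
If $P'\le CP$, the left side is at most $\log C$.

3) (Hoeffding (1963).) The mean $\bar Y$ of $n$ independent variables with values in $[0,c]$ satisfies $P(|\bar Y-E\bar Y|>\varepsilon)\le2\exp(-2n\varepsilon^2/c^2)$.

\section{References.}

\begin{itemize}
\item Barron, A.R. (1987), Are Bayes rules consistent in information?, in Open Problems in Communication and Computation, Springer, New York, 85--91.

\item Barron, A., Schervish, M.J., Wasserman, L. (1999), The consistency of posterior distributions in nonparametric problems, Ann. Statist. 27, 536--561.

\item Baum, L.E., Katz, M., Stratton, H.H. (1971), Strong laws for ruled sums, Ann. Math. Statist. 42, 625--629.

\item Berti, P., Pratelli, L., Rigo, P. (2013), Exchangeable sequences driven by an absolutely continuous random measure, Ann. Probab. 41, 2090--2102.

\item Doob, J.L. (1949), Application of the theory of martingales, in Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 23--27.

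\item Ghosal, S., van der Vaart, A. (2017), Fundamentals of Nonparametric Bayesian Inference, Cambridge University Press, Cambridge.

\item Hanson, D.L., Russo, R.P. (1981), On the law of large numbers, Ann. Probab. 9, 513--519.

\item Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58, 13--30.

\item Hsu, P.L., Robbins, H. (1947), Complete convergence and the law of large numbers, Proc. Nat. Acad. Sci. USA 33, 25--31.

\item Lijoi, A., Pr\"unster, I., Walker, S.G. (2004), Extending Doob's consistency theorem to nonparametric densities, Bernoulli 10, 651--663.

\item Lyons, T.J., Zheng, W. (1988), A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque 157--158, 249--271.

\item Miller, J.W. (2018), A detailed treatment of Doob's theorem, arXiv:1801.03122.

\item Nogales, A.G. (2022a), Optimal Bayesian Estimation of a Regression Curve, a Conditional Density, and a Conditional Distribution, Mathematics 10(8), 1213.

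\item Nogales, A.G. (2022b), Consistency of the Bayes Estimator of a Regression Curve, arXiv:2207.09573.

\item Solomonoff, R.J. (1978), Complexity-based induction systems: comparisons and convergence theorems, IEEE Trans. Inform. Theory 24, 422--432.

\item Spitzer, F. (1956), A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82, 323--339.

\item Walker, S. (2004), New approaches to Bayesian consistency, Ann. Statist. 32, 2028--2043.

\item Xu, A., Raginsky, M. (2022), Minimum excess risk in Bayesian learning, IEEE Trans. Inform. Theory 68; arXiv:2012.14868.
\end{itemize}

\end{document}
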